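# A necessary and sufficient condition for nonmonotonic dose response from rest, with an extension to escalating doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dose response is often measured by applying each dose to a system at rest and waiting until it settles. In a multistable system the outcome need not follow one branch of steady states, so the known conditions for a nonmonotonic response do not apply. We determine which signed networks allow this measured response to be nonmonotonic. We consider ODE systems with one additive input, negative self-regulation at every node, and otherwise arbitrary kinetics with the prescribed signs. The network must contain either an incoherent feedforward loop (IFFL) or a negative feedback loop upstream of a positive one, and either motif suffices for some choice of kinetics. We then let the dose increase over time, and determine exactly which networks without an IFFL can settle at an output on the wrong side of its resting value. The same pair of loops is necessary. It is also sufficient, except for an explicit family of networks in which two-node negative loops are attached to bidirectional chains.

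## I. Introduction and background

Nonmonotonic ("biphasic") dose responses are commonly attributed to an incoherent feedforward loop (IFFL), for example in T-cell activation [3]. Yu and Sontag [1] showed that there is one other possibility. A stable branch of steady states can be biphasic only if the network has an IFFL, or has both a negative feedback loop (NFBL) and a positive feedback loop (PFBL), the latter disjoint from some input-output path. They extended this necessary condition to general inputs in [2].

These results concern a single branch. But a PFBL is also the motif that permits several steady states [6], and then the transient decides which one is observed. Different doses may land on different branches. It is therefore natural to ask what a biphasic response says about the network when all we know is that the system started at rest and eventually settled.

We answer this question for two protocols. In the first, each dose is applied as a step to a fresh sample. In the second, the dose given to one sample is a nondecreasing function of time. If the network has no IFFL, its input-output paths predict a direction for the output, and we speak of a *reversal* when the output settles on the opposite side of its resting value. Our results are summarized below, where "possible" means possible for some kinetics with the given signs.

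$$
\begin{array}{ccl}
\text{Biphasic step response possible} & \iff & \text{IFFL, or a NFBL upstream of a PFBL}\\[6pt]
\text{Reversal possible (no IFFL)} & \iff & \text{a NFBL upstream of a PFBL, unless all such NFBLs}\\
&&\text{lie in ladders, none of them upstream of another}
\end{array}
$$

Ladders are described in Definition II.1. The first line shows that the disjointness condition of [1] disappears, while the order of the two loops matters. For strongly connected networks, "an IFFL, or both a PFBL and a NFBL" becomes necessary and sufficient.

Monotone systems theory handles networks in which all walks from the input to the output have the same sign [4], [5]. The second line includes a result beyond that theory: a class of networks with negative feedback whose transients may oscillate but cannot flip a switch in the wrong direction.

Several ingredients have precedents. Negative feedback is known to convert dose into signal duration [7], and the selection of an attractor by a transient is studied as rate-induced tipping [8]. Our inequality for ladders is in the spirit of counterclockwise input-output dynamics [9] and of Lyapunov functions for tridiagonal systems [10]. To our knowledge, neither characterization has appeared before.

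### A. Notations

- $\hat{\mathbf e}_1$ is the first standard basis vector, and $|x|$ is the maximum norm.
- $z_+=\max(z,0)$ and $\operatorname{sat}(z)=\min(z_+,1)$.
- $\chi$ is a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We put $\chi_K(z)=\chi(K^2z)$.
- A steady state is **Hurwitz** if its Jacobian matrix is.
- We often write $p$ for the variable $x_p$ of a node $p$.

## II. Feedback loops upstream of a positive loop

Throughout, we consider

$$\dot x=f(x)+\hat{\mathbf e}_1u \tag{1}$$

with output $x_j$, where $f$ is $C^1$ on an open box $\mathbf X\subseteq\mathbb R^n$. We assume that $\partial f_i/\partial x_i<0$, and that each other partial derivative is everywhere positive, everywhere negative, or identically zero. This is the system of [1], with its term $g(u)$ renamed $u$. We assume neither uniqueness nor stability of steady states.

### A. Subgraphs of the J-graph

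The **J-graph** $G$ has an edge $l\to i$, for $l\ne i$, whenever $\partial f_i/\partial x_l\neq0$, with the sign of that derivative. The sign of a walk is the product of the signs of its edges. A **PFBL** (resp. **NFBL**) is a positive (resp. negative) cycle. An **I/O path** is a path from $1$ to $j$; it is trivial and positive if $j=1$. An **IFFL** is a pair of I/O paths of opposite signs. To **switch** a node $i\neq1$ is to replace $x_i$ by $-x_i$.

One set of nodes is **upstream** of another if a walk, possibly trivial, leads from some node of the first to some node of the second. We assume that every node is downstream of $1$ and upstream of $j$. Any other node either stays at rest or cannot affect the output.

Let $V_+$ be the set of nodes upstream of some PFBL. It contains all predecessors of its nodes, so its variables form a closed subsystem.

A **lasso from $b_0$** is a walk $b_0\to\cdots\to b_\ell\to b_{\ell+1}$ in which $b_0,\dots,b_\ell$ are distinct, $b_{\ell+1}=b_c$ for some $c<\ell$, and the cycle so formed is a PFBL. One exists exactly when $b_0\in V_+$. Its **shift** is the lasso from $b_1$ obtained by dropping the first edge if $c\ge1$, or by rotating the cycle if $c=0$. If $b_0$ and $b_1$ form a NFBL, the shift does not begin with $b_1\to b_0$.

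**Definition II.1.** A NFBL $q\to p\to q$ in $V_+$ is **inertial** if $p\ne1$, the only predecessor of $p$ is $q$, and the only successor of $q$ in $V_+$ is $p$. We call $p\to q$ its **back edge**.

A **ladder** is a strongly connected component $\{q,p,w_1,\dots,w_k\}\subseteq V_+$, with $k\ge0$, such that:

1. $q\to p\to q$ is inertial and is its only NFBL;
2. if $k\geq1$, its other edges are $p\to w_1\to q$ and $w_i\rightleftarrows w_{i+1}$ for $1\le i<k$;
3. edges from outside enter only at $w_k$, or at $q$ if $k=0$;
4. if it contains node $1$, that node is $q$ or $w_k$.

In an inertial loop, $p$ behaves like a position and $q$ like its velocity.

### B. Signs of steady state differences

**Lemma II.2.** *Suppose $G$ has no IFFL and every NFBL in $V_+$ is inertial. After switching, all edges within $V_+$ are positive except the back edges.*

*Proof.* A path can use a back edge only as its first edge, so paths from $1$ use none. The node $p$ of an inertial loop has a successor $e\neq q$ in $V_+$, and by Definition II.1 no back edge starts at $e$. Hence every node of $V_+$ has a walk to $j$ that avoids back edges and repeats no node outside $V_+$.

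Once the back edges are deleted, all cycles in $V_+$ are positive. Take any remaining walk from $1$ to $i\in V_+$ and append such a walk from $i$ to $j$. Deleting positive cycles reduces the result to an I/O path. So all remaining walks from $1$ to $i$ have the same sign. Switch $i$ when this sign is negative. ∎

The next lemma uses the standard sign-chasing argument for systems without positive loops; compare [1], [6].

**Lemma II.3.** *In the setting and coordinates of Lemma II.2, let $x,x'$ be steady states for doses $u\le u'$, with $x_i\le x_i'$ for all $i\in V_+$. Then $x_j'-x_j$ is zero or has the sign of the I/O paths.*

*Proof.* Put $d=x'-x$. Averaging the Jacobian along the segment from $x$ to $x'$ gives $Ad+\hat{\mathbf e}_1(u'-u)=0$, where $A$ has the same sign pattern. Thus if $d_i\ne0$, either some edge $l\to i$ has the sign of $d_ld_i$, or $i=1$ and $d_1>0$.

If $d_j\ne0$, follow such edges backwards from $j$. No node outside $V_+$ can repeat, since the resulting cycle would be positive. We therefore reach a node $l$ with $d_l>0$ that is either node $1$ or in $V_+$. In the second case, prepend a positive path from $1$ to $l$ within $V_+$. This gives an I/O path with the sign of $d_j$. ∎

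## III. Step response of an input-output system

**Definition III.1.** Let $x^0$ be a steady state of (1) for the dose $u_0$. For each constant $u\ge u_0$ whose solution from $x^0$ converges in $\mathbf X$, let $y(u)$ be the limit of $x_j$. We call $y$ the **step response**. It is **biphasic** if

$$[y(u')-y(u)]\,[y(u'')-y(u')]<0$$

for some $u<u'<u''$ in its domain.

### A. Latching a transient

In all constructions, $\mathbf X=\mathbb R^n$, $x^0=0$ and $u_0=0$. Nodes that are not mentioned obey $\dot x_i=-x_i$.

A **weak field** is a locally Lipschitz $f$ with $f(0)=0$ that satisfies the sign conditions of $G$ with nonstrict monotonicity. It need not use every edge. It is **prepared** if it is $C^1$, the origin is Hurwitz, and

$$f(x)=h(x)-\eta x,$$

where $\eta>0$, $h$ is a weak field, and $\partial h/\partial x_l=0$ wherever $|x_l|\ge L$. We call $L$ a saturation level. Such an $h$ is bounded and Lipschitz, so bounded inputs give bounded solutions.

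We use two standard facts; see [11, Chapters 10 and 11].

- **Persistence.** Suppose that under an eventually constant input, a solution converges to a Hurwitz steady state. This remains true after a perturbation that is $C^1$-small on compact sets, and the solutions stay uniformly close for all time.
- **Relays.** A variable can be passed along a path of positive edges by equations $\dot x_i=\lambda(x_l-x_i)$, where $l$ precedes $i$. As $\lambda\to\infty$, the original variables converge on bounded time intervals to those of the system with a direct connection. Convergence to a Hurwitz steady state persists for large $\lambda$. A relay starting with $\dot x_1=\lambda(u-x_1)$ delivers the dose, rescaled by $\lambda$, to the end of a path from $1$.

Let $M$ be a matrix with negative diagonal and J-graph $G$. Adding $\epsilon Mx$ to a $C^1$ weak field gives a system whose J-graph is exactly $G$. By persistence, it is enough to construct weak fields.

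A lasso $b_0\to b_1\to\cdots$ is **free** for $f$ if $f_{b_0}$ does not depend on $x_{b_1}$, or if $b_0$ and $b_1$ form a PFBL. The next lemma says that a free lasso can record any threshold crossing, however it overlaps the rest of the network.

**Lemma III.2.** *Let $f$ be prepared, and let $x(t)$ be the solution for a piecewise constant input with finitely many steps. Let $\Lambda$ be a free lasso from $b$ with cycle $C$, and let $D$ be the set of nodes downstream of $C$. Suppose $s=\pm1$ and $0<\theta_0<\sup_t s\,x_b(t)$.*

*For every $N$ there are a prepared field $\tilde f$, with saturation level $\tilde L\ge N$, and signs $\tau_i$ for $i\in D$, such that:*

1. *$\tilde f=f$ near every point with $s\,x_b\le\theta_0$ and $|x|\le N$.*
2. *Outside $D$, only the equations of nodes of $\Lambda$ other than $b$ change, each by a function of its predecessor on $\Lambda$.*
3. *The new solution enters the region where $\tau_ix_i\ge\tilde L+1$ for all $i\in D$, and stays there. If $1\notin D$, it stays there whatever dose is applied later.*

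*Replacing $s$ by $-s$, when the hypothesis allows it, reverses $\tau_j$.*

*Proof.* Write $\Lambda$ as $b=b_0\to\cdots\to b_{\ell+1}$. Put $\sigma_0=s$, let $\sigma_{i+1}$ be $\sigma_i$ times the sign of $b_i\to b_{i+1}$, and set $\xi_i=\sigma_ix_{b_i}$. These signs agree at the repeated node because $C$ is positive.

By Sard's theorem, there is a level $\theta>\theta_0$ that $\xi_0$ first reaches with speed $v>0$, at a time $t_0$ where the input is continuous. Choose $R>\max(N,L)$ with $|x(t)|\le R-1$ for all $t$. Let $B$ bound $|f_i(x)|+|u|$ for all $i$ and all $x$ with $|x_i|\le R+2$. Add

$$K\sigma_1\chi_K(\xi_0-\theta)\ \text{ to } f_{b_1},\qquad K\sigma_{i+1}\chi_K(\xi_i-R)\ \text{ to } f_{b_{i+1}}\quad(1\le i\le\ell),$$

where $K$ is large. These terms have the right monotonicity, contribute nonnegatively to each $\dot\xi_i$, and vanish along the solution before $t_0$.

From $t_0$ until $\xi_1$ reaches $R$, all other variables have speed at most $B$. Since $\Lambda$ is free, the growth of $\xi_1$ does not slow $\xi_0$. So $\dot\xi_0\ge v/2$, and after a time $O(K^{-2})$ we have $\dot\xi_1=K+O(1)$. The distance that $\xi_1$ travels lies between $1$ and $2R$, so this stage lasts a time of exact order $1/K$. At its end, $\xi_0-\theta$ is also of exact order $1/K$.

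Since $\dot\xi_0\ge-B$, the first added term stays fully on for a further time of order $1/K$. Hence $\xi_1$ reaches $R+\mu$, for some $\mu\in(0,1)$ independent of $K$. It then stays above $R+\mu/2$ for a time at least $\mu/(2B)$. During that time $\xi_2,\dots,\xi_{\ell+1}$ successively exceed $R+1$, each within a time $O(1/K)$.

The solution has now entered the set where $\xi_i\ge R+\mu/2$ for every node of $C$. This set is forward invariant when $K>B$. Up to this moment $|x|<R'$, for some $R'>R+1$ independent of $K$.

Fix a forest of paths that start on $C$ and cover $D\setminus C$. Let $\tau$ agree with $\sigma$ on $C$, and propagate it along the forest using the edge signs. For each forest edge $l\to i$, add $2K\tau_i\chi_K(\tau_lx_l-R')$ to $f_i$. This changes neither the motion described so far nor the equations on $C$.

Put $\tilde L=R'+1$. For large $K$, the nodes of $C$ are driven beyond $\tilde L+1$ and held there. The same follows along the forest, where the gain $2K$ exceeds any opposing lasso term by $K$. All three claims follow, and the signs $\tau_i$ are proportional to $s$. ∎

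### B. Conditions for biphasic step response

We also need a transient whose peak decreases with the dose.

**Lemma III.3.** *Let $P$ be a path from $1$ that meets a NFBL $Z$ only at its endpoint $q$. Let $p$ precede $q$ on $Z$, and let $p\to b$ be an edge with $b\notin Z$. There are a $C^1$ weak field using only $P$, $Z$ and $p\to b$, a sign $s$, and doses $0<u_1<u_2$ with the following properties. The origin is Hurwitz, both solutions converge to Hurwitz steady states, and*

$$\sup_t s\,x_b(t;u_1)>\sup_t s\,x_b(t;u_2).$$

The proof is in Appendix B. The variable $p$ bounces off a stiff wall, a harder bounce is shorter, and $x_b$ measures the contact time.

**Theorem III.4.** *Some system (1) with J-graph $G$ has a biphasic step response if and only if $G$ has an IFFL, or a NFBL upstream of a PFBL. In that case the resting state and the three limits in Definition III.1 can be taken to be Hurwitz.*

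*Proof.* Suppose neither motif is present. Then $V_+$ contains no NFBL, so by Lemma II.2 its subsystem is cooperative after switching. Its solutions from $x^0$ are nondecreasing in $u$ [4], and so are their limits. By Lemma II.3, $y$ is monotonic.

Suppose $G$ has an IFFL. Let $A_+$ and $A_-$ have J-graph $G$ and diagonal entries $-1$. Give them entries of size $\epsilon$ on a positive and a negative I/O path respectively, and of size $\epsilon^n$ on all other edges. For small $\epsilon$, the Neumann series shows that $-(A_\pm^{-1})_{j1}$ has sign $\pm$. The field

$$f(x)=A_-x+(A_+-A_-)\tanh x$$

has J-graph $G$ and is contracting in the maximum norm. Its steady state is $-A_+^{-1}\hat{\mathbf e}_1u+o(u)$ for small $u$, and $-A_-^{-1}\hat{\mathbf e}_1u+O(1)$ for large $u$. So $y$ is biphasic.

Finally, let $H\subseteq V_+$ be a strongly connected component containing a NFBL. We first find $P$, $Z\subseteq H$, $q$ and $p$ as in Lemma III.3, and a lasso $\Lambda$ from a node $b$, such that one of the following holds:

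- (i) $b\in Z\setminus\{p\}$, and $\Lambda$ is free for every field using only $P$ and $Z$;
- (ii) $b\notin Z$, $p\to b$ is an edge, and $\Lambda$ is free for every field using only $P$, $Z$ and $p\to b$.

*Case 1: $H$ contains a PFBL.* Choose $Z$ as close to node $1$ as possible, and let $P$ be a shortest path to it. Then no edge of $P$ inside $H$ lies on a two-node NFBL. Take a lasso from $q$ inside $H$. It satisfies (i), unless it begins with $q\to p$ and these two nodes form a NFBL. In that event, replace $Z$ by this NFBL. The lasso begins $q\to p\to b$ with $b\ne q$, and its second shift satisfies (ii). Indeed, if that shift begins with $b\to p$, then $b$ and $p$ form its PFBL.

*Case 2: $H$ contains no PFBL.* Take a lasso from $1$ that passes through $H$. Its part in $H$ is a path $\Pi$, with last node $b'$. If $\Pi$ is trivial, let $Z$ be any cycle through $b'$. Otherwise, follow a path in $H$ from $b'$ towards the first node of $\Pi$ until it first returns to $\Pi$, and close it along $\Pi$ to form $Z$. Let $P$ be the part of the lasso up to $Z$. The part from $b'$ onwards meets $P\cup Z$ only at $b'$. It satisfies (i) if $b'\ne p$, and its shift satisfies (ii) if $b'=p$.

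In situation (i), switch so that $p\to q$ is the only negative edge of $P\cup Z$, and take

$$\dot q=u-q-p,\qquad \dot p=q,$$

with relays along $P$ and along $Z$ from $q$ to $p$. This system is Hurwitz. For $u=1$ the variable $q$, and hence $x_b$, takes both signs. In situation (ii), take the field of Lemma III.3.

In both situations, replace $f$ by $f\circ\rho-\eta x$ with $\eta$ small. Here $\rho$ acts on each coordinate by a smooth nondecreasing map that is the identity on a large interval and constant on each side of a larger one. This field is prepared and, by persistence, keeps the stated properties.

Apply Lemma III.2 at the dose $1$ in (i). In (ii), apply it at the dose $u_1$, with $\theta_0$ between the two suprema and $N$ bounding the solution for $u_2$.

We claim that the latched solution converges to a Hurwitz steady state. In Case 1 the lasso lies in $D$, so the subsystem outside $D$ is unchanged. In Case 2 the subsystem on $P\cup Z$ is unchanged, and it drives the other nodes outside $D$ through a cascade of contracting scalar equations. In both cases, each node of $D$ eventually obeys $\dot x_i=-\eta x_i$ plus a function of the nodes outside $D$. This proves the claim.

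In (ii), the solution for $u_2$ is unaffected. Thus $y(0)=0$ and $|y(u_1)|>|y(u_2)|$, so $y$ is biphasic. It remains so after adding $\epsilon Mx$.

In (i), let $A$ be the Jacobian at the origin, which does not depend on $s$. Since $G$ has an I/O path, we can choose $M$ with $((A+M)^{-1})_{j1}\neq0$. After adding $\epsilon Mx$, we have

$$y'(0)=-((A+\epsilon M)^{-1})_{j1}.$$

This is a nonzero rational function of $\epsilon$, so it has a fixed sign for small $\epsilon>0$. Choose $s$ so that $\tau_j$ has the opposite sign. Then $y(1)$ and $y(u)$, for small $u>0$, have opposite signs. ∎

A small step from a point of a Hurwitz branch converges to that branch. Theorem III.4 therefore also adds a requirement to [1, Corollary III.11]: without an IFFL, some NFBL must be upstream of a PFBL.

## IV. Escalating doses

**Definition IV.1.** Suppose $G$ has no IFFL, and let $x^0$ be a steady state for $u_0$. An **escalation** is a bounded nondecreasing input $u(t)\ge u_0$. It produces a **reversal** if the solution from $x^0$ converges to a point $x^\infty\in\mathbf X$, and $x_j^\infty-x_j^0$ has the sign opposite to that of the I/O paths. We say that $G$ **admits a reversal** if this happens for some system (1) with J-graph $G$.

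### A. Ladders do not undershoot

**Lemma IV.2.** *Consider a ladder in the coordinates of Lemma II.2, translated so that $x^0=0$ and $u_0=0$. Suppose that $u$, and every variable outside the ladder with an edge into it, is nonnegative and nondecreasing in time. Then $p,w_1,\dots,w_k$ stay nonnegative.*

*Proof.* By continuous dependence on bounded time intervals, we may assume that $u$ is continuous, and we may add a small positive constant to $\dot q$. Put $w_0=p$ and $w_{k+1}=t$. The equations become

$$\dot p=F(q,p),\qquad \dot q=Q(q,p,w_1)+\alpha(t),\qquad \dot w_i=W_i(w_{i-1},w_i,w_{i+1})\quad(1\le i\le k).$$

Here $\alpha$ is positive and nondecreasing, $F_q>0$, $F_p<0$ and $Q_q<0$. Each $W_i$ is strictly increasing in its first argument. Both $Q$ and $W_i$ are nondecreasing in their last argument.

Initially $\dot p=0$ and $\ddot p>0$. Suppose that $p$ returns to $0$, for the first time at $T>0$. By comparison for cooperative systems, $w_i\ge0$ on $[0,T]$. Let $[0,R_i]$ be the range of $w_i$ on this interval.

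We claim that for $0\le i\le k$,

$$\int_0^T\psi(w_i,w_{i+1})\,\dot w_i\,dt\ge0 \tag{2}$$

whenever $\psi\ge0$ is continuous and nonincreasing in its second argument.

We use downward induction on $i$. By approximation, we may assume that $\psi$ is smooth. Put $\Psi(a,b)=\int_0^a\psi(a',b)\,da'$ and $\varphi=-\partial_b\Psi$. Then $\Psi\ge0$, and $\varphi$ is nonnegative and nondecreasing in $a$. By the chain rule, the integral in (2) equals

$$\Psi\big(w_i(T),w_{i+1}(T)\big)+\int_0^T\varphi(w_i,w_{i+1})\,\dot w_{i+1}\,dt .$$

For $i=k$ this is nonnegative, because $\dot w_{k+1}=1$.

For $i<k$, let $\nu(b,b')$ be the point of $[0,R_i]$ at which $|W_{i+1}(\cdot,b,b')|$ is least. The function $\nu$ is continuous and nonincreasing in $b'$. Along the solution, $w_i\ge\nu(w_{i+1},w_{i+2})$ when $\dot w_{i+1}>0$, and the opposite inequality holds when $\dot w_{i+1}<0$. Hence

$$\varphi(w_i,w_{i+1})\,\dot w_{i+1}\ \ge\ \tilde\psi(w_{i+1},w_{i+2})\,\dot w_{i+1},\qquad \tilde\psi(b,b')=\varphi\big(\nu(b,b'),b\big).$$

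The induction hypothesis applies to $\tilde\psi$, which proves (2).

The equation $F(q,p)=0$ has a solution $q$ for $p=0$ and for $p=R_0$. By monotonicity, it has a unique solution $\bar q(p)$ for every $p$ in between. Define the kinetic energy

$$E(q,p)=\int_{\bar q(p)}^qF(z,p)\,dz\ \ge0 .$$

Then $E_q=\dot p$. Since $\dot p$ has the sign of $q-\bar q(p)$ and $F_p<0$, we also have $E_p\,\dot p\le0$. Using $Q_q<0$, we obtain

$$\dot E\le\big[Q(\bar q(p),p,w_1)+\alpha(t)\big]\,\dot p,$$

with strict inequality when $\dot p\ne0$.

Now integrate over $[0,T]$. Apply (2) with $i=0$ and $\psi(a,b)=\text{const}-Q(\bar q(a),a,b)$. Since $p(0)=p(T)$, this shows that the $Q$ term has a nonpositive integral. Also $\int\alpha\dot p\,dt=-\int p\,d\alpha\le0$. Thus $E(T)<E(0)=0$, a contradiction. So $p$ stays nonnegative, and by comparison so do the $w_i$. ∎

### B. Conditions for reversal

In Lemmas IV.3–IV.6 we assume that $G$ has no IFFL.

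**Lemma IV.3.** *Suppose that for some weak field, and some escalation with finitely many steps, $x_b$ takes both signs. If there is a free lasso from $b$, then $G$ admits a reversal.*

*Proof.* Compose the field coordinatewise with a nondecreasing Lipschitz map that vanishes near $0$, is close to the identity on a large interval, and is constant on each side far away. Then mollify and subtract $\eta x$. This gives a prepared field for which the hypotheses still hold.

Apply Lemma III.2, choosing $s$ so that $\tau_j$ is opposite to the sign of the I/O paths. If some node lies outside $D$, then $1\notin D$, and the nodes outside $D$ are spanned by a tree rooted at $1$. Along this tree, add threshold terms as in Lemma III.2, with thresholds above all values taken by the latched solution and with sufficiently large gains. After the solution has entered the region in item 3 of that lemma, raise the dose enough to turn these terms on.

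Eventually every variable is beyond its saturation level, and the dynamics is $\dot x=-\eta x+\text{const}$. The limit is Hurwitz and its output has sign $\tau_j$. Now add $\epsilon Mx$. ∎

**Lemma IV.4.** *If $G$ admits no reversal, then every NFBL in $V_+$ is inertial.*

*Proof.* In each construction below, a relay along a path from $1$ supplies the constant $1$, and nodes are switched to give the displayed signs.

*Step 1. If $q,p$ form a NFBL and some path $P$ from $1$ to $q$ avoids $p$, then every lasso from $q$ begins with $q\to p$.*

Take a counterexample with $P$ shortest, whose lasso begins with $q\to e$. The system $\dot q=1-p$, $\dot p=q$ gives $q=\sin t$, so by Lemma IV.3 the lasso is not free. Hence $e$ precedes $q$ on $P$ and forms a NFBL with it. The shifted lasso then gives a counterexample with a shorter path.

*Step 2. Every NFBL in $V_+$ has two nodes.*

Let $z_1\to\cdots\to z_m\to z_1$ be a NFBL with $m\ge3$, first met at $z_1$ by a path from $1$. The system $\dot z_1=1-z_m$, $\dot z_i=z_{i-1}$ gives

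$$z_m=1-\frac1m\sum_{\omega^m=-1}e^{\omega t}.$$

This is a growing oscillation, so it takes both signs. A lasso from $z_m$ therefore cannot be free. It must begin with $z_m\to z_{m-1}$, and these nodes must form a NFBL. Its shift contradicts Step 1.

Now let $q,p$ form a NFBL in $V_+$, labelled so that some path $P$ from $1$ to $q$ avoids $p$. In particular $p\ne1$.

*Step 3. The only successor of $q$ in $V_+$ is $p$.*

Let $l$ be another. No lasso begins with $q\to l$, so $q$ is downstream of $l$, and every cycle through this edge is negative. By Step 2, $q$ and $l$ form a NFBL. By Step 1, $P$ must contain $l$, so we may assume that it ends with $l\to q$. Take

$$\dot l=1-q_+,\qquad \dot q=l_+-\epsilon p,\qquad \dot p=\epsilon q_+-\epsilon^{-1}(-q)_+ ,$$

with $\epsilon$ small. Until about time $\pi$ we have $l\approx\sin t$, $q\approx1-\cos t$ and $p\approx0$. Then $l$ becomes negative. With $\tau=\epsilon(t-\pi)$, we have

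$$q\approx2\cos\tau,\qquad p\approx2\sin\tau,\qquad \epsilon l\approx\tau-2\sin\tau\qquad(0<\tau\le\pi/2).$$

When $q$ reaches $0$, we thus have $p\approx2$, and $l$ is negative of order $1/\epsilon$. For the next $\pi$ time units $\ddot p=-p$, so $p$ changes sign. The shift of a lasso from $q$ is a free lasso from $p$, contradicting Lemma IV.3.

*Step 4. The only predecessor of $p$ is $q$.*

Let $r$ be another. Suppose some path from $1$ to $r$ avoids $p$. By Step 3 it avoids $q$, so Step 3 also applies with $p$ and $q$ exchanged. Then no lasso starts at $q$, which is absurd.

Hence every path from $1$ to $r$ contains $p$. So $r\to p$ lies on a cycle $C$ disjoint from $P$. If $C$ were negative, it would consist of $p$ and $r$, and the edge $p\to q$ would violate Step 3. Thus $C$ is a PFBL. Take

$$\dot q=1-p,\qquad \dot p=q+p,$$

with the last term supplied by a relay around $C$. Then $\ddot p-\dot p+p=1$, so $p$ takes both signs. Since $C$ is a free lasso from $p$, this contradicts Lemma IV.3. ∎

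For the next two lemmas, assume that every NFBL in $V_+$ is inertial, and use the coordinates of Lemma II.2. A **driven system** consists of equations

$$\dot p=q,\qquad\dot q=c_q-g(p)+Y_q$$

for one or two inertial loops, together with equations $\dot y_i=c_i+Y_i$ for some other nodes of $V_+$. It starts at $0$, and we require the following:

- $g$ and all the functions $Y$ are locally Lipschitz and vanish at the origin, and $g$ is nondecreasing.
- Each $Y$ is a nondecreasing function of predecessors along positive edges. In addition, $Y_i$ may be nonincreasing in $y_i$.
- The drives $c_q>0$ and $c_i\ge0$ are constant, except that $c_1$ may step up once.

The drives may act anywhere. The next lemma shows that the single input can supply them all.

**Lemma IV.5.** *If the variable $p$ of one of the loops becomes negative in a driven system, then $G$ admits a reversal.*

*Proof.* Include all remaining nodes of $V_+$ with $Y_i=0$, and increase the drives slightly so that all are positive. Take a spanning tree of $V_+$ rooted at $1$, and let $\pi(i)$ be the parent of $i$. Its edges are positive. In every $Y$, substitute $y_l=(x_l-1)_+$ and replace each $p$ by $p_+$. For small $\delta$, set

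$$\dot x_i=Y_i+\operatorname{sat}(x_{\pi(i)}/\delta)\,\big[c_i+(1-x_i)_+/\delta\big],$$

and replace each $c_q$ by $c_q\operatorname{sat}(x_{\pi(q)}/\delta)$. At the root, use $u=c_q$ if $q=1$. Otherwise use

$$\dot x_1=Y_1+u-\min(x_1,1)/\delta,\qquad u=c_1+1/\delta .$$

This is a weak field under an escalation.

Let $\delta\to0$. By induction along the tree, within a time $o(1)$ each $x_i$ reaches $1$ and each $p$ exceeds $\delta$. Meanwhile $y$, $q$ and $p$ change by $o(1)$. Afterwards $x_i\ge1$, because $Y_i\ge0$ when $y_i=0$. The equations then coincide with the driven system, apart from a bounded discrepancy at times when some $p<\delta$.

In the driven system, up to the first sign change of a variable $p$, we have $\ddot p\ge c_q>0$ whenever $p=0$. So these zeros are isolated, and the first sign change is transversal. The solutions therefore converge up to that crossing, and $p$ takes both signs for small $\delta$.

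A lasso from $p$ does not begin with $p\to q$, and $q$ is the only predecessor of $p$. It is therefore free, and Lemma IV.3 applies. ∎

**Lemma IV.6.** *Let $q\to p\to q$ be inertial and the only NFBL upstream of $q$. Let $m\notin\{p,q\}$, let $\Sigma$ be a path from $p$ to $m$, and let $\Gamma$ be a path from $m$ to $q$, with second node $z$. Suppose that one of the following holds:*

- *(a) $z\ne q$ and $z\notin\Sigma$;*
- *(b) $z$ has a predecessor $r\notin\Sigma\cup\Gamma$;*
- *(c) $z=1\neq q$.*

*Then $p$ becomes negative in some driven system.*

The proof is in Appendix C. The node $m$ stores the first swing of $p$, and the stored signal is released as a decreasing force during the second swing.

**Theorem IV.7.** *Suppose $G$ has no IFFL. Then $G$ admits no reversal if and only if every strongly connected component in $V_+$ that contains a NFBL is a ladder, and none of these ladders is upstream of another.*

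*When $G$ admits a reversal, one can be produced by an escalation with finitely many steps, starting and ending at Hurwitz steady states.*

*Proof.* Suppose the condition holds. Use the coordinates of Lemma II.2, with $x^0=0$ and $u_0=0$. The nodes of $V_+$ that are not downstream of a ladder form a closed cooperative subsystem. It starts at rest with a nondecreasing input, so its variables are nondecreasing in time [4], [5]. These nodes and $u$ are the only inputs to the ladders, so Lemma IV.2 applies to each ladder.

The remaining nodes of $V_+$ form a cooperative system with nonnegative inputs, because no node $q$ has an edge to them. They too stay nonnegative. At a limiting steady state, $F(q,p)=0$ and $p\ge0$ give $q\ge0$. Lemma II.3 now excludes a reversal.

Conversely, suppose $G$ admits no reversal. By Lemma IV.4, all NFBLs in $V_+$ are inertial. Suppose one of them, $(q',p')$, is upstream of another, $(q,p)$. Take the driven system

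$$\dot p'=q',\quad \dot q'=1-p',\qquad \dot p=q,\quad \dot q=1-p+p',$$

with a relay from $p'$ to $q$. In the limit of a fast relay,

$$p=2(1-\cos t)-\tfrac t2\sin t,$$

which is negative just after $t=2\pi$. This contradicts Lemma IV.5. So no NFBL in $V_+$ is upstream of another.

Let $H$ be the component of an inertial loop $(q,p)$. Starting from $w_0=q$, take a maximal sequence $w_0,\dots,w_k$ in $H\setminus\{p\}$ such that:

- for $i<k$, the node $w_{i+1}$ is the only predecessor of $w_i$ outside $\{p,w_0,\dots,w_i\}$;
- for $1\le i<k$, we have $w_i\ne1$.

Put $H'=\{p,w_0,\dots,w_k\}$. Edges from outside $H'$ enter it only at $w_k$.

Suppose $H\ne H'$. Then $w_k$ has a predecessor $m\in H\setminus H'$. By maximality, either $w_k=1\ne q$, or $w_k$ has a second predecessor $r\notin H'$. In the latter case, exchanging $m$ and $r$ if necessary, some path from $p$ to $m$ avoids $r$. So condition (c) or (b) of Lemma IV.6 holds, with $\Gamma=m\to w_k\to\cdots\to w_0$. This contradicts Lemma IV.5. Hence $H=H'$.

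Give $p$ level $0$, and give $w_i$ level $i$. The only edges of $H$ that lower the level are $w_{i+1}\to w_i$. Suppose some edge goes from level $l$ to level $i\ge l+2$, and choose $l$ least. By strong connectivity, $H$ contains the path

$$\Sigma=p\to w_1\to\cdots\to w_l\to w_i,$$

which is the single edge $p\to w_i$ if $l=0$. Then condition (a) holds with $m=w_i$ and $z=w_{i-1}$, again a contradiction.

So no edge skips a level, and strong connectivity forces the edges $p\to w_1\to\cdots\to w_k$. Thus $H$ is a ladder. The last claim holds because every reversal above comes from Lemma IV.3. ∎

**Example IV.8.** Here $\to$ denotes a positive edge and $\dashv$ a negative one.

1. Take $1\to2\rightleftarrows3$ and $2\dashv1$, with output $x_3$. The PFBL meets the only I/O path, so every nonsingular branch is monotonic by [1, Theorem III.6]. Nevertheless, both a biphasic step response and a reversal are possible.
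2. Take $1\to2\to3\to1$ and $2\dashv1$, with output $x_3$. This is a ladder. The step response can be biphasic, but no escalation produces a reversal.
3. Take $1\to2\rightleftarrows3\to4$, $1\to4\to5$ and $5\dashv4$, with output $x_5$. This graph satisfies the necessary condition of [1]. Its NFBL is not upstream of its PFBL, so every step response is monotonic.

## V. Discussion

We asked what a biphasic response reveals about a network when the measured steady states need not lie on one branch. Without an IFFL, it reveals a NFBL that shapes the transient and a PFBL, downstream of it, that records the result. Since this motif is also sufficient, no stronger conclusion about the graph follows from nonmonotonicity alone. A reversal under escalation is more informative, because it also excludes the ladder networks of Theorem IV.7.

The impossibility statements hold for all kinetics in (1). The constructions use steep nonlinearities and separated time scales, and they establish convergence only for the inputs used and for nearby ones. We do not claim that they can be realized with mass-action kinetics. Our escalations may also raise the dose before the system has settled. Which graphs admit a reversal when the system must settle after every step is not decided here.

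## References

[1] P. Y. Yu and E. D. Sontag, "A necessary condition for nonmonotonic dose response, with an application to a kinetic proofreading model – Extended version," arXiv:2403.13862, 2024.

[2] P. Y. Yu and E. D. Sontag, "On non-monotonic steady state response curves," arXiv:2610.04029, 2026.

[3] M. Lever et al., "Architecture of a minimal signaling pathway explains the T-cell response to a 1 million-fold variation in antigen affinity and dose," *Proc. Natl. Acad. Sci. USA*, vol. 113, pp. E6630–E6638, 2016.

[4] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Automat. Control*, vol. 48, pp. 1684–1698, 2003.

[5] J. A. Ascensao et al., "Non-monotonic response to monotonic stimulus: regulation of glyoxylate shunt gene-expression dynamics in *Mycobacterium tuberculosis*," *PLoS Comput. Biol.*, vol. 12, e1004741, 2016.

[6] C. Soulé, "Graphic requirements for multistationarity," *ComPlexUs*, vol. 1, pp. 123–133, 2003.

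[7] M. Behar, N. Hao, H. G. Dohlman, and T. C. Elston, "Dose-to-duration encoding and signaling beyond saturation in intracellular signaling networks," *PLoS Comput. Biol.*, vol. 4, e1000197, 2008.

[8] P. Ashwin, S. Wieczorek, R. Vitolo, and P. Cox, "Tipping points in open systems: bifurcation, noise-induced and rate-dependent examples in the climate system," *Phil. Trans. R. Soc. A*, vol. 370, pp. 1166–1184, 2012.

[9] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Automat. Control*, vol. 51, pp. 1130–1143, 2006.

[10] B. Fiedler and T. Gedeon, "A Lyapunov function for tridiagonal competitive-cooperative systems," *SIAM J. Math. Anal.*, vol. 30, pp. 469–478, 1999.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

## Appendix

### A. A stiff wall

Suppose that

$$\dot p=q,\qquad \dot q=-\kappa^4(p-1)_+^3+O(1),$$

and that $p$ reaches $1$ with speed $v>0$. Put $p=1+\zeta/\kappa$, and let $\tau$ be $\kappa$ times the time since impact. Then $\zeta''=-\zeta_+^3+O(1/\kappa)$, with $\zeta(0)=0$ and $\zeta'(0)=v$.

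The limiting solution is $v^{1/2}\zeta_1(v^{1/2}\tau)$, where $\zeta_1$ is the solution for $v=1$. It returns transversally to $0$ at time $T_0v^{-1/2}$, for a constant $T_0>0$. Hence, as $\kappa\to\infty$, the bounce becomes an instantaneous elastic reflection, and

$$\int_{\text{bounce}}\kappa\,\chi_\kappa(p-1)\,dt\longrightarrow T_0\,v^{-1/2}. \tag{3}$$

The time during which $0<\chi_\kappa(p-1)<1$ is $O(\kappa^{-2})$.

### B. Proof of Lemma III.3

Switch so that $p\to q$ is the only negative edge of $P\cup Z$. Let $s$ be the sign of $p\to b$. Take

$$\dot q=u-q-p-\kappa^4(p-1)_+^3,\qquad \dot p=q .$$

Without the wall, $p$ is proportional to $u$ and overshoots its limit $u$. Its maximum therefore equals $1$ at some dose $u_c<1$. For $u$ slightly above $u_c$, it reaches $1$ with a speed $v(u)>0$ that tends to $0$ as $u\downarrow u_c$.

After an elastic reflection, $p$ never returns to $1$. To see this, note that the energy $q^2/2+(p-u)^2/2$ is nonincreasing. At the reflection it exceeds the value needed to reach $p=1$ by only $v^2/2$. During the next time unit, $p$ decreases and the energy drops by an amount bounded below as $u\downarrow u_c$.

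Fix two such doses $u_1<u_2<1$ with speeds $v_1<v_2$. Choose $\beta$ with

$$\beta T_0\big(v_1^{-1/2}-v_2^{-1/2}\big)>3 .$$

Deliver the dose by a relay of rate $\lambda$ along $P$, and add $s\beta\kappa\chi_\kappa(p-1)$ to $\dot x_b$. Take $\lambda$ large, and then $\kappa$ large.

Before the bounce $|x_b|\le1$. By (3), $s\,x_b$ then jumps by an amount close to $\beta T_0v_i^{-1/2}$. If $b$ lies on $P$, the jump also perturbs $\dot q$, but only by a term of integral $O(1/\lambda)$, which does not cause a second bounce. The two suprema are therefore ordered as claimed.

Near the origin, and after the bounce, the system is linear and Hurwitz. Finally, replace the connection from $q$ to $p$ by a still faster relay along $Z$. ∎

### C. Proof of Lemma IV.6

*1) An idealized system.* Let $\dot p=q$ and $\dot q=c-p+a(t)$, with elastic reflection at $p=1$ and with $c$ slightly above $1/2$. If $a=0$, then $p$ hits the wall with speed $v_1=\sqrt{2c-1}$, and $(q,p)$ returns to $(0,0)$ at a time $T_1<2\pi$.

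Let $m$ decay at rate $1$, and let it jump by $\frac12(v_1/v)^{1/2}$ at each bounce of speed $v$. Put $a=0$ before $T_1$, and $a=m$ afterwards. Then $a(T_1^+)\ge e^{-\pi}/2$.

After $T_1$, consider

$$\mathcal E=\tfrac12q^2+\tfrac12p^2-(c+a)p .$$

It starts at $0$ and satisfies $\dot{\mathcal E}=ap$ between bounces. Also $q^2/2\ge\mathcal E$ when $0\le p\le1$. So $p$ reaches the wall again, with $\mathcal E$ and the speed bounded below as $c\downarrow1/2$.

The second jump of $m$ therefore tends to $0$ as $c\downarrow1/2$. Fix $c$ so that $\mathcal E$ is still positive after this jump and $m\le1$. The speed then stays bounded away from zero on the way down, and $p$ crosses $0$ transversally.

*2) Realization as a driven system.* All edges used below are positive, except $p\to q$. Take $c_q=c$ and $g(p)=p+\kappa^4(p-1)_+^3$.

The path $\Sigma$ must report bounces to $m$, while $\Gamma$ must carry the force back to $q$. Since these paths may overlap, we let $\Gamma$ use values in $[0,1]$ and let $\Sigma$ use values above $1$. Each inner node $i$ of either path, other than $z$ in case (a), obeys

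$$\dot y_i=\lambda(-y_i+a_i+2S_i).$$

The signals are defined as follows.

- If $i\notin\Sigma$, then $S_i=0$. If $i$ follows $p$ on $\Sigma$, then $S_i=\chi_\kappa(p-1)$. Otherwise $S_i=\operatorname{sat}(y_l-1)$, where $l$ precedes $i$ on $\Sigma$. The same rule defines $S_m$.
- If $i\notin\Gamma$, then $a_i=0$. Otherwise $a_i=\operatorname{sat}(y_l)$, where $l$ precedes $i$ on $\Gamma$, with the exceptions given below. The same rule defines $a_q$.

The node $m$ obeys

$$\dot m=-m+\frac{v_1^{1/2}}{2T_0}\,\kappa S_m .$$

In case (a), let $\dot y_z=1-\lambda(y_z-T_1-\delta m)_+$. The successor $i$ of $z$ on $\Gamma$ uses $a_i=\operatorname{sat}((y_z-T_1)/\delta)$, and $Y_q=a_q$. Here $y_z=t$ until time $T_1$, after which it follows $T_1+\delta m$, apart from intervals of length $O(\delta)$.

In cases (b) and (c), let $a_z=(\operatorname{sat}(m)+\gamma)/2$ and $Y_q=(2a_q-1)_+$. In case (b), take $\dot y_r=1$ and $\gamma=\operatorname{sat}((y_r-T_1)/\delta)$. In case (c), let $\gamma$ be the indicator of $t>T_1$, supplied by a step in the drive $c_1$.

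Each of these is a driven system. Take $\delta$ small, then $\kappa$ large, and then $\lambda$ large. We always have $0\le a_i\le1$, so the force $Y_q$ is bounded and Appendix A applies.

While $\chi_\kappa(p-1)=0$, induction along $\Sigma$ gives $y_i\le1+o(1)$ and $S_i\to0$. Each relay node of $\Gamma$ then copies its input $a_i$. While $\chi_\kappa(p-1)=1$, the same induction gives $y_i\ge2-o(1)$ and $S_i\to1$.

The transitions last $O(\kappa^{-2})$, so by (3) the node $m$ makes the prescribed jumps in the limit. The bounces last $O(1/\kappa)$, so $Y_q$ converges in $L^1$ to $a(t)$. The solution therefore approaches the idealized one through its transversal crossing, and $p$ becomes negative. ∎
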